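\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A short proof of linear convergence for inexact ADMM on directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit IPD, the inexact ADMM of Yi and Freris for minimizing a sum of smooth, strongly convex costs over a directed network. We give a short, self-contained proof of their main theorem, the rate bound under full participation, with the same hypotheses and the same rate. The proof expands two squares and adds them. The primal-dual coupling cancels, and the negative term that remains both contracts the dual error and absorbs the error of inexact averaging. The same computation permits larger stepsizes and gives a better rate constant. Two small examples mark the limits of the result: the method can diverge when the stepsize is too small, and the extension claimed for partial participation is false.
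\end{abstract}

\section{Introduction}

In distributed optimization, $n$ agents cooperate to solve
\begin{equation}\label{prob}
\underset{\hat x\in\mathbb{R}^d}{\text{minimize}}\quad \sum_{i=1}^n f_i(\hat x),
\end{equation}
where only agent $i$ knows $f_i$ and messages travel along the edges of a graph. If the graph is directed, the agents generally have no doubly stochastic matrix with which to average their estimates.

Primal methods overcome this by push-sum \cite{NO}, which converges linearly when combined with gradient tracking \cite{NOS}, or by weight balancing \cite{MO}. Both devices have been carried over to the Alternating Direction Method of Multipliers (ADMM), in \cite{KS} and \cite{RK} respectively. Yi and Freris \cite{YF} replaced the local minimization of \cite{RK} by one gradient step and named the resulting method IPD. Their main theorem \cite[Thm.~1]{YF} bounds its error by an explicit geometric sequence. Other algorithms that average several times per gradient are analyzed in \cite{VL}, with doubly stochastic weights, and in \cite{HDJR}, with quantized messages and convergence to a neighborhood of the solution.

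The only proof of \cite[Thm.~1]{YF} known to us is the original one, a long chain of estimates with several free parameters. We replace it by one identity. The cancellation behind this identity comes from the analysis of the primal-dual gradient method by Alghunaim and Sayed \cite{AS}. What we add is that it survives the nonsymmetric, time-varying averaging of IPD and dominates the rate of \cite{YF} on the whole parameter range.

\noindent\textbf{Contributions}:
\begin{enumerate}
\item We prove \cite[Thm.~1]{YF} with its exact constants (Thm.~1). The only results quoted are the Perron--Frobenius theorem and a textbook criterion for a gradient to be Lipschitz.
\item We obtain simple parameter conditions under which the rate is better and is always below one (Cor.~1).
\item We show that the hypotheses of Thm.~1 alone do not force convergence, and that the partial participation statement \cite[Thm.~2]{YF} fails (Sec.~\ref{examples}).
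\end{enumerate}

\section{Notation}

The directed graph $\mathcal G$ has $n\ge2$ nodes, diameter $\phi$, out-degrees $d_i$ and largest out-degree $d_{\max}$. Put $A_{ij}=1$ if $j$ sends to $i$, and $A_{ij}=0$ if not. Let
\begin{gather*}
D:=\operatorname{diag}(d_1,\dots,d_n),\\
P:=\tfrac12(I+AD^{-1}),\qquad J:=\tfrac1n\one\one^T .
\end{gather*}
We write $\lambda_2=\lambda_2(P)$ for the second largest modulus of an eigenvalue of $P$.

A vector $v\in\mathbb R^{nd}$ has one block $v_i\in\mathbb R^d$ per agent, and $n\times n$ matrices act on it blockwise. It splits orthogonally into $\bar v:=Jv$ and $v_\perp:=v-\bar v$. We set $F(x):=\sum_i f_i(x_i)$. Norms are Euclidean for vectors and spectral for matrices. A bound $\mathcal O(\cdot)$ is asserted for all sufficiently large indices.

\section{The Method}

We recall \cite[Alg.~1]{YF} in matrix form, with every agent active. Its parameters are a stepsize $\eta>0$, a penalty $\rho>0$ and an integer $B\ge1$, the number of communication rounds per iteration.

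Number the communication rounds consecutively by $t=0,1,\dots$. Starting from $0<w_i(0)\le d_{\max}^{-(2\phi+1)}$, the weights and mixing matrices are
\begin{align}
w(t+1)&=\tfrac12(I+D^{-1}A)\,w(t),\label{w}\\
W(t)&=I-(D-A)\operatorname{diag}(w(t)).\label{W}
\end{align}
For $k\ge1$ let $H_k:=W(kB-1)\cdots W(kB-B)$. From $x^0=y^0=z^0=0$, IPD iterates
\begin{subequations}\label{ipd}
\begin{align}
x^{k+1}&=x^k-\eta\big(\nabla F(x^k)+y^k+\rho(x^k-z^k)\big),\label{x}\\
z^{k+1}&=H_{k+1}x^{k+1},\label{z}\\
y^{k+1}&=y^k+\rho(x^{k+1}-z^{k+1}).\label{y}
\end{align}
\end{subequations}
Since $\one^T(D-A)=0$, we have $JW(t)=J$. Hence for all $k$,
\begin{equation}\label{inv}
\bar z^k=\bar x^k,\qquad \bar y^k=0 .
\end{equation}

\section{Convergence Analysis}

The following assumptions, taken from \cite{YF}, hold throughout.

\begin{assumption}
In $\mathcal G$, each node can reach every other node along a directed path.
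\end{assumption}

\begin{assumption}
There are constants $0<m\le M$ such that every $f_i$ is $m$-strongly convex and has an $M$-Lipschitz gradient.
\end{assumption}

Let $x^\star$ consist of $n$ copies of the solution of \eqref{prob}, and let $y^\star:=-\nabla F(x^\star)$. Then $x^\star_\perp=0$, and optimality gives $\bar y^\star=0$.

The quality of the averaging enters through one number. Call $\delta\in(0,1)$ \emph{admissible} if, for some $C\ge0$ and all large $k$,
\begin{equation}\label{mix}
\begin{gathered}
\norm{z^k_\perp}^2\le\varepsilon\norm{x^k_\perp}^2+r_k,\quad\text{where}\\
\varepsilon:=\delta^{2B-1},\qquad r_k:=C\lambda_2^k\big(1+\norm{x^k-x^\star}^2\big).
\end{gathered}
\end{equation}
The $\delta$ in \cite[Thm.~1]{YF} is specified by an inequality that implies \eqref{mix}, so a result for every admissible $\delta$ covers it. The first lemma supplies admissible values directly. All proofs are in the Appendix.

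\begin{lemma}\label{lem1}
The limit $W:=\lim_t W(t)$ exists, and every $\delta\in(0,1)$ with $\delta\ge\norm{W-J}$ is admissible. Moreover, $\norm{W-J}<1$ unless $\mathcal G$ is a directed cycle and $w(0)=\one$.
\end{lemma}

In the exceptional case each $W(t)$ is a permutation matrix, so no averaging takes place. The second lemma contains the whole convergence argument.

\begin{lemma}\label{lem2}
Let $\delta$ be admissible. Suppose that $\eta(M+\rho)\le1$ and $a:=1-2\eta\rho-2\varepsilon(1+\eta\rho)>0$, and put
\[
\theta:=\max\Big\{\frac{(1-\eta m)^2}{a},\ 1-\frac{\eta\rho}{2}\Big\}.
\]
Then, for every $\lambda$ with $\lambda>\theta$ and $\lambda\ge\lambda_2$,
\begin{equation}\label{rate}
\norm{x^k-x^\star}^2+\norm{y^k-y^\star}^2=\mathcal O(\lambda^k).
\end{equation}
\end{lemma}

The theorem of Yi and Freris follows by comparing constants. We abbreviate $S:=M+m$ and $h:=Mm/S$, and we write their logarithmic lower bounds on $B$ as the equivalent upper bounds on $\varepsilon$.

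\begin{theorem}[Full Participation]\label{thm}
Let $\delta$ be admissible and
\[
\eta\le\frac{4}{15S},\qquad \rho<\frac{4h}{87},\qquad
\varepsilon\le\min\Big\{\frac5{36},\frac{8h}{9S}\Big\}.
\]
Then the iterates \eqref{ipd} satisfy \eqref{rate} with
\begin{align*}
\lambda&=\max\Big\{\frac{2\mu_1}{1+\mu_1},\ \lambda_2\Big\},\\
\mu_1&:=\max\Big\{\frac{c_1+c_2}{2c_2},\ 1-\frac23\rho c_3\Big\},\\
c_1&:=\frac1{2\eta}+2\rho+3\rho\varepsilon-h,\\
c_2&:=\frac1{2\eta}-\varepsilon\Big(\frac{5\rho}4+\frac1\eta+\frac{3S}4\Big)-\rho,\\
c_3&:=\min\Big\{\frac1{3S},\ \eta^2\Big(\frac{3S}{16}-\rho\Big),\ \frac{c_2-c_1}{\rho^2(4+4\varepsilon)}\Big\}.
\end{align*}
\end{theorem}

\begin{remark}
The proof shows that $c_2>0$ and $\rho<S/87$. Hence $\lambda<1$ if and only if $c_1<c_2$. The hypotheses do not imply $c_1<c_2$, because $c_2-c_1\to-\infty$ as $\eta\to0$. We prove the stated bound in both cases.
\end{remark}

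Lemma~\ref{lem2} also gives a statement that is easier to use.

\begin{corollary}\label{cor}
Let $\delta$ be admissible, $\eta\le1/S$, $\rho\le m/4$ and $\varepsilon\le\eta m/4$. Then \eqref{rate} holds with
\[
\lambda=\max\{1-\eta\rho/3,\ \lambda_2\}<1 .
\]
\end{corollary}

With $\kappa:=M/m$, the choice $\eta=1/S$, $\rho=m/4$ makes the first entry equal to $1-\frac1{12(\kappa+1)}$. The corollary also contains \cite[Cor.~1]{YF}, where $\eta=\frac4{15S}$, $\rho=\frac{2h}{87}$ and $\varepsilon<\frac1{1000(\kappa+1)}$.

\section{Comparison with Earlier Proofs}

The proof in \cite{YF} starts from cocoercivity of $\nabla F$ and works through six labeled terms, using three free parameters that must satisfy four inequalities. It carries along $\norm{x^{k+1}-x^k}^2$ and $\norm{\nabla F(x^k)-\nabla F(x^\star)}^2$ in order to recover the dual error from them by a separate estimate. It ends with a case distinction on subsequences.

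None of these steps is needed here, because the exact identity \eqref{id} already contains the term $-\eta^2\norm{y^k-y^\star}^2$. Half of this term absorbs the averaging error, and the other half is the dual contraction. The averaging estimate is shorter too. In \cite{YF} it follows the Perron vectors of the matrices $W(t)$ and relies on \cite[Lemma~2]{RK}, whereas we compare $H_k$ with its limit $W^B$. The convergence of the weights and the bound $\norm{W-J}<1$ go back to \cite{MO,RK}, and we reprove them in a few lines.

The device of adding the squared primal and dual recursions, with the ratio of the stepsizes as weight, is from the proof of \cite[Thm.~1]{AS}. That theorem does not apply to IPD. It would require $I-H_k$ to be a fixed symmetric matrix that annihilates $x^\star$, and all three properties can fail. Young's inequality is used to absorb a similar mismatch between primal and dual operators in \cite{LS}. There the saddle function is strongly concave in the dual variable, which is not the case here.

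\section{Examples}\label{examples}

Both examples use $d=1$, $f_i(x)=\frac12(x-b_i)^2$ with $\sum_ib_i=0$, and $\rho=\frac1{50}$. Thus $m=M=1$, $\rho<\frac{4h}{87}$, $x^\star=0$ and $y^\star=b$. The graph is a directed cycle and $w(0)=\frac12\one$, so the weights are constant and $W(t)=\frac12(I+A)$.

\textbf{Small stepsizes can cause divergence.} Take $n=3$, $B=2$ and $b=(1,-1,0)^T$. Then $\delta=\norm{W-J}=\frac12$ gives $\varepsilon=\frac18$, and Thm.~\ref{thm} applies to every $\eta\le\frac2{15}$.

On the eigenvector of $A$ with eigenvalue $\omega=\exp(2\pi\mathrm i/3)$, the matrix $I-W^2$ acts as the nonreal number $\ell=1-\omega/4$. The corresponding coordinates of $x^k-x^\star$ and $y^k-y^\star$ obey
\[
e^+=(1-\eta-\eta\rho\ell)e-\eta u,\qquad u^+=u+\rho\ell e^+ .
\]
The eigenvalues of this map are $1+\zeta$, where
\[
\zeta^2+\eta(1+2\rho\ell)\zeta+\eta\rho\ell=0 .
\]
As $\eta\to0$, we have $\zeta=\pm\mathrm i\sqrt{\eta\rho\ell}+\mathcal O(\eta)$. Since $\mathrm i\sqrt\ell$ has nonzero real part, for small $\eta$ the eigenvalues are distinct and one has modulus above $1$. The initial vector has $e=0$ and $u\ne0$, so it is not an eigenvector, and the iterates diverge. Thus no proof can obtain $\lambda<1$ from the hypotheses of Thm.~\ref{thm} alone.

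\textbf{Partial participation can destroy convergence to the solution.} Suppose that each agent is active at random, i.i.d.\ over iterations and with positive probability, and that inactive agents keep their variables. When $\mu_1<1$, \cite[Thm.~2]{YF} would imply that $(x^k,y^k)\to(x^\star,y^\star)$ almost surely.

Take $n=2$, $B=1$, $b=(1,-1)^T$ and $\eta=\frac1{10}$, and activate the agents independently with probability $\frac12$. Here $W=J$, so $\delta$ can be chosen small enough that the hypotheses of Thm.~\ref{thm} hold and $\mu_1<1$. An active agent averages its new $x_i$ with the last value broadcast by the other agent. (The proof in \cite{YF} uses instead the value that the other agent would have computed if active. Our argument covers both conventions.)

Each of the four activation patterns acts linearly on the error $(x-x^\star,y-y^\star,z-x^\star)\in\mathbb R^6$. Let $T$ be the map with both agents active, and let $U$ be the set of errors from which $(x^k,y^k)\to(x^\star,y^\star)$ almost surely. Then $U$ is a subspace, and $TU\subseteq U$ because $T$ occurs with positive probability.

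A nonzero fixed point of $T$ has $x=z=\bar x$ and $y=-\nabla F(x)$. It is therefore fixed by all four maps and lies outside $U$. So $I-T$ is injective on $U$, and $U=(I-T)U$. As $T$ preserves the linear functional $y_1+y_2$, this functional vanishes on $U$.

Now let both agents be active in the first iteration, and only agent~1 in the second. The first iteration gives $x=(\eta,-\eta)^T$, $z=0$ and $y=\rho x$. In the second, agent~1 computes $x_1=\eta(2-\eta-2\eta\rho)>0$ and averages it with a negative number. Afterwards $y_1+y_2=\rho(x_1-z_1)>0$, so the error is outside $U$. Convergence to $(x^\star,y^\star)$ therefore fails with positive probability.

\section{Conclusion}

The rate bound for IPD follows from one identity, the contractivity of a gradient step and the convergence of the balancing weights. The two examples show what the argument depends on. The averaging must be accurate relative to the stepsize, and the dual variables must sum to zero. Random activation breaks the second property, so the method itself has to be modified to support partial participation.

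\section*{Appendix}

We use two standard facts.

(F1) \cite[Ch.~8]{HJ} If a nonnegative, irreducible, column-stochastic matrix has a positive diagonal, then $1$ is an algebraically simple eigenvalue with a positive eigenvector, and all other eigenvalues have modulus less than $1$.

(F2) \cite[Thm.~2.1.5]{N} If $G$ is the gradient of a $C^1$ function and $0\le(G(x)-G(x'))^T(x-x')\le L\norm{x-x'}^2$ for all $x,x'$, then $G$ is $L$-Lipschitz.

\medskip
\noindent\textbf{\emph{Proof of Lemma~\ref{lem1}}}:
By \eqref{w}, $Dw(t)=P^tDw(0)$. By (F1), $\lambda_2<1$ and $w(t)$ tends to a positive vector $w$ with $Aw=Dw$. The Jordan form of $P$ gives
\[
\norm{w(t)-w}=\mathcal O(t^n\lambda_2^t)=\mathcal O(\lambda_2^{t/2}).
\]
So $W$ exists, $WJ=JW=J$, and $\norm{H_k-W^B}=\mathcal O(\lambda_2^{k/2})$. By \eqref{inv},
\[
z^k_\perp=(H_k-J)x^k=(W-J)^Bx^k_\perp+(H_k-W^B)x^k .
\]
Hence $\norm{z^k_\perp}\le\delta^B\norm{x^k_\perp}+\mathcal O(\lambda_2^{k/2})\norm{x^k}$. Squaring with $(\alpha+\beta)^2\le\alpha^2/\delta+\beta^2/(1-\delta)$ gives \eqref{mix}.

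For the last claim, we first check that $d_iw_i<1$. The sum $\sum_jd_jw_j(t)$ does not depend on $t$. If $d_{\max}\ge2$, then $n\le\sum_{j=0}^{\phi}d_{\max}^j<d_{\max}^{2\phi}$, so this sum is at most $nd_{\max}^{-2\phi}<1$. If $d_{\max}=1$, then $\mathcal G$ is a directed cycle and each $w_i$ is the mean of the initial weights, which is below $1$ unless $w(0)=\one$.

Thus $W$ is doubly stochastic, with $W_{ij}>0$ whenever $i=j$ or $A_{ij}=1$. For $v\in\mathbb R^n$,
\[
\norm v^2-\norm{Wv}^2=\sum_{i,j}W_{ij}\big(v_j-(Wv)_i\big)^2 .
\]
The sum vanishes only if $v_i=v_j$ on every edge, that is, only if $v$ is constant. So $\norm{Wv}<\norm v$ for all nonzero $v\perp\one$, which means $\norm{W-J}<1$. $\hfill\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Lemma~\ref{lem2}}}:
Fix a large $k$. Write $e:=x^k-x^\star$ and $u:=y^k-y^\star$, let $e^+,u^+$ be the errors at step $k+1$, and put
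\[
p:=e^++\eta u,\qquad s:=z^{k+1}_\perp .
\]
By \eqref{y} and \eqref{inv}, $u^+=u+\rho(e^+_\perp-s)$ and $\bar u=0$. In particular $u^Te^+_\perp=u^Te^+$, and expanding the squares gives
\begin{align*}
\norm{e^+}^2&=\norm p^2-2\eta u^Te^+-\eta^2\norm u^2,\\
\tfrac\eta\rho\norm{u^+}^2&=\tfrac\eta\rho\norm u^2+2\eta u^T(e^+-s)+\eta\rho\norm{e^+_\perp-s}^2 .
\end{align*}
The terms in $u^Te^+$ cancel in the sum:
\begin{equation}\label{id}
\begin{split}
\norm{e^+}^2+\tfrac\eta\rho\norm{u^+}^2
={}&\norm p^2+\big(\tfrac\eta\rho-\eta^2\big)\norm u^2\\
&-2\eta u^Ts+\eta\rho\norm{e^+_\perp-s}^2 .
\end{split}
\end{equation}
By Young's inequality, the second line of \eqref{id} is at most
\begin{align*}
&\tfrac{\eta^2}2\norm u^2+2\eta\rho\norm{e^+}^2+2(1+\eta\rho)\norm s^2\\
&\qquad\le\tfrac{\eta^2}2\norm u^2+(1-a)\norm{e^+}^2+3r_{k+1}.
\end{align*}
Here we used $\norm s^2\le\varepsilon\norm{e^+}^2+r_{k+1}$ from \eqref{mix}, and $\eta\rho<\frac12$ from $a>0$.

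To bound $p$, let $G(x):=(1-\eta\rho)x-\eta\nabla F(x)$. Then \eqref{x} reads
\[
p=G(x^k)-G(x^\star)+\eta\rho(z^k-x^\star).
\]
Since $\eta(M+\rho)\le1$, (F2) shows that $G$ is Lipschitz with constant $1-\eta\rho-\eta m$. By \eqref{inv} and \eqref{mix},
\[
\norm{z^k-x^\star}^2=\norm{\bar e}^2+\norm{z^k_\perp}^2\le\norm e^2+r_k .
\]
The triangle inequality now gives $\norm p\le(1-\eta m)\sqrt{\norm e^2+r_k}$.

Let $V_k:=a\norm{x^k-x^\star}^2+\frac\eta\rho\norm{y^k-y^\star}^2$. Inserting the two bounds in \eqref{id} yields, for a constant $C'$,
\begin{align*}
V_{k+1}&\le\theta V_k+r_k+3r_{k+1}\\
&\le\theta V_k+C'\lambda_2^k(1+V_k+V_{k+1}).
\end{align*}
Fix $\theta'\in(\theta,\lambda)$. As $\lambda_2^k\to0$ and $\lambda_2\le\lambda$, we get $V_{k+1}\le\theta'V_k+2C'\lambda^k$ for all large $k$. Dividing by $\lambda^{k+1}$ and using $\theta'/\lambda<1$ shows that $V_k/\lambda^k$ is bounded. $\hfill\blacksquare$

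\medskip
\noindent\textbf{\emph{Proof of Theorem~\ref{thm}}}:
We check that Lemma~\ref{lem2} applies and that $\theta<\nu:=2\mu_1/(1+\mu_1)$.

Since $h\le S/4$, we have $\rho<S/87$ and $\eta\rho<\frac1{300}$, so $\eta(M+\rho)<1$. From the definitions,
\begin{align*}
2\eta c_1&=1-2\eta h+\eta\rho(4+6\varepsilon),\\
2\eta c_2&=1-2\eta\rho-\varepsilon\big(2+\tfrac52\eta\rho+\tfrac32\eta S\big).
\end{align*}
Also $1-2\eta h-(1-\eta m)^2=\eta m^2(2/S-\eta)>0$. Using $\varepsilon\le\frac5{36}$, $\eta S\le\frac4{15}$ and $5\rho<2h$, we obtain
\begin{equation}\label{cs}
(1-\eta m)^2<2\eta c_1<1,\qquad \tfrac35<2\eta c_2<a .
\end{equation}
Thus $a>0$ and $(1-\eta m)^2/a<c_1/c_2$. Next, $c_3\le3\eta^2S/16\le\eta/20$, so
\[
\nu\ge\min\{\mu_1,1\}\ge1-\eta\rho/30>1-\eta\rho/2 .
\]

It remains to show that $\nu\ge c_1/c_2$. If $c_1\le c_2$, then
\[
\frac{c_1}{c_2}\le\frac{c_1+c_2}{2c_2}\le\min\{\mu_1,1\}\le\nu .
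\]
If $g:=c_1-c_2>0$, the last entry of $c_3$ gives
\[
\mu_1\ge1+\frac{g}{6\rho(1+\varepsilon)}\ge1+\frac g{7\rho}.
\]
By \eqref{cs}, $2\eta(g+14\rho)<\frac25+\frac{28}{300}<2\eta c_2$. Therefore
\[
\nu\ge1+\frac g{g+14\rho}\ge1+\frac g{c_2}=\frac{c_1}{c_2},
\]
as required. $\hfill\blacksquare$

\medskip
\noindent\textbf{\emph{Proof of Corollary~\ref{cor}}}:
We have $\eta(M+\rho)\le1$, $\eta m\le\frac12$ and $\varepsilon\le\frac18$. Since $a\le1$,
\begin{align*}
a\big(1-\tfrac{\eta\rho}2\big)&\ge a-\tfrac{\eta\rho}2\ge1-2\varepsilon-3\eta\rho\\
&\ge1-\tfrac54\eta m\ge(1-\eta m)^2 .
\end{align*}
Hence $a>0$ and $\theta=1-\eta\rho/2<1-\eta\rho/3$, and Lemma~\ref{lem2} applies. $\hfill\blacksquare$

\end{document}
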